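# Non-Gaussian Nash Equilibria of Gaussian Interference Channels with Three or More Users and Arbitrarily Weak Cross Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The waterfilling game on the Gaussian interference channel restricts the users to Gaussian codebooks. A spectral radius condition on the cross gains then makes the Nash equilibrium unique and globally attracting. This paper removes the restriction and lets each link choose the input distribution that maximizes its own mutual information. The main result is that uniqueness can then fail, however weak the cross gains are. Take any channel with at least three users whose cross gains are nonzero and satisfy the spectral radius condition. For suitable, strongly unbalanced, power budgets and noise levels, there is an exact non-Gaussian equilibrium that every user strictly prefers to waterfilling. One user's rate can be arbitrarily large while all waterfilling rates are arbitrarily small. With spectral masks and more carriers than users, all rates can be arbitrarily large. On a single carrier, the equilibrium survives small changes of the parameters, and totally asynchronous best responses started from nearby circularly symmetric inputs never approach waterfilling. Conversely, for a single carrier we give balance conditions on budgets and noise levels under which these dynamics always converge to Gaussian inputs.

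## 1 Introduction and Motivation

We study links that share a Gaussian frequency-selective interference channel without cooperating and without decoding each other's messages. If all links use Gaussian codebooks, a strategy is a power spectral density (PSD), and the best response to the other links is waterfilling. This game was introduced in [2]. Conditions for uniqueness of its Nash equilibrium (NE) and for convergence of iterative waterfilling were given in [2]–[5], among other works. Scutari, Palomar and Barbarossa [1] proved that one condition, $\rho(\mathbf S^{\max})<1$, gives both properties under every totally asynchronous schedule. Here $\mathbf S^{\max}$ collects the largest cross-to-direct gain ratios, and the guarantee holds for all power budgets, masks and noise levels.

The restriction to Gaussian codebooks rests on the fact that a Gaussian input is the best response to Gaussian interference. This shows that the waterfilling NE remains an equilibrium when all input distributions are allowed. It does not show that there are no others. A footnote in [1, Section 2.2] points out that non-Gaussian equilibria might exist and leaves the matter aside. The question decides whether uniqueness is a property of selfish links or only of the strategies they were allowed to use.

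Two lines of work come close to it. Abbe and Zheng [6] and Dytso, Tuninetti and Devroye [7] showed that non-Gaussian inputs can raise the rates when interference is treated as noise. Their inputs are designed jointly and are not required to be best responses. Berry and Tse [8] allowed arbitrary codes and decoders, and determined the two-user Nash region to within one bit. Their equilibria are approximate: a deviation may gain a small amount, and long codes use this slack. Such equilibria need not be close to exact ones. For example, if only one of two links interferes with the other, and does so very strongly, the victim can decode a nearly optimal code of the interferer. Yet the interferer's only exactly optimal input is Gaussian. We know of no earlier construction of an exact non-Gaussian equilibrium under the condition of [1].

Our main contribution is to construct such equilibria for **every** matrix of nonzero cross gains that has at least three users and satisfies that condition. The gains are given, and we choose the budgets and noise levels. Hence no upper bound on the cross gains alone can justify the Gaussian restriction. The new equilibria strictly Pareto-dominate waterfilling, by an unbounded margin. The construction places two users at very low signal-to-noise ratio (SNR) on the carrier concerned. We also show that, on a single carrier, some imbalance is necessary.

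The proofs borrow three ideas. Orthogonal polynomial coordinates around the Gaussian law come from [6]. The link between low-SNR optimality and moment matching comes from Wu and Verdú [9]. Invariant product sets for asynchronous iterations come from [10]. Inputs supported on circles are also familiar from peak-limited channels [11], although no peak constraint is imposed here.

Section 2 describes the model and the game. Section 3 states the main results. Section 4 treats balanced networks and two-user networks, and Section 5 concludes. The proofs are in the appendices.

## 2 System Model and Problem Formulation

### 2.1 System model

There are $Q$ links and $N$ carriers. After division by its direct gain, receiver $q$ observes
$$
Y_q(k)=X_q(k)+U_q(k)+Z_q(k),\qquad U_q(k)=\sum_{r\ne q}a_{qr}(k)X_r(k),
$$
on carrier $k$. The coefficients $a_{qr}(k)$ are complex. The noises $Z_q(k)\sim\mathcal{CN}(0,\sigma_q^2(k))$ are independent, with positive variances. We assume the following.

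**A.1** The channel is fixed, and the inputs of different users are independent.

**A.2** Each link knows the distribution of its interference plus noise and treats it as memoryless noise.

The inputs obey two constraints.

**Co.1** Power budget: $\sum_k E|X_q(k)|^2\le P_q$.

**Co.2** Spectral mask, possibly infinite: $E|X_q(k)|^2\le p_q^{\max}(k)$.

Put $S_{qr}(k)=|a_{qr}(k)|^2$ for $r\ne q$, $S_{qq}(k)=0$, and $[\mathbf S^{\max}]_{qr}=\max_kS_{qr}(k)$. When $N=1$ we impose no mask, drop the index $k$, and write $\mathbf S$ for $\mathbf S^{\max}$.

### 2.2 Problem formulation as a game

In the game $\mathcal G$, the strategy of user $q$ is any law $\mu_q$ on $\mathbb C^N$ that satisfies Co.1 and Co.2. The payoff is $R_q=I(X_q;Y_q)$, in nats per multicarrier symbol.

**Definition 1.** A profile $\mu^\star$ is a NE of $\mathcal G$ if $R_q(\mu_q^\star,\mu_{-q}^\star)\ge R_q(\mu_q,\mu_{-q}^\star)$ for every $q$ and every feasible $\mu_q$.

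The waterfilling game is the restriction of $\mathcal G$ to independent, circularly symmetric Gaussian carriers. By [1, Theorem 1], it has a unique NE, reached by asynchronous iterative waterfilling, whenever
$$
\rho(\mathbf S^{\max})<1, \tag{C1}
$$
where $\rho$ is the spectral radius. The matrix in [1] has extra factors $P_r/P_q$, which do not change $\rho$. We denote the rates at this NE by $R_q^{\rm WF}$.

A law on $\mathbb C$ is *circular* if it is invariant under rotations. For a circular $X$ with power $E|X|^2=P$, define the cumulants
$$
\kappa_4(X)=E|X|^4-2P^2,\qquad \kappa_6(X)=E|X|^6-9P\,E|X|^4+12P^3 .
$$
They vanish for Gaussian laws and add over independent sums, and $\kappa_j(aX)=|a|^j\kappa_j(X)$. We write $\operatorname{dist}$ for the quadratic Wasserstein distance between laws.

## 3 Non-Gaussian Nash Equilibria

We begin with one carrier. Each user then has a unique best response $\mathsf{BR}_q(\mu_{-q})$, by Lemma 1 in Appendix A. The algorithm of [1] extends as follows. User $q$ updates at an infinite set of times $\mathcal T_q$. At time $n$ it perceives the law that user $r$ had at time $\tau_r^q(n)\le n$, and $\tau_r^q(n)\to\infty$.

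> **Algorithm 1: Asynchronous best responses over input laws**
>
> Start from any feasible profile $\mu^{(0)}$. For $n=0,1,\dots$ and every $q$, set
> $$\mu_q^{(n+1)}=\begin{cases}\mathsf{BR}_q\big((\mu_r^{(\tau_r^q(n))})_{r\ne q}\big),&n\in\mathcal T_q,\\ \mu_q^{(n)},&\text{otherwise.}\end{cases}$$

**Theorem 1.** *Let $N=1$ and $Q\ge3$. Assume that all cross coefficients are nonzero and that (C1) holds. Fix any $P_1,\sigma_1^2,\delta>0$. The budgets and noise levels of users $2,\dots,Q$ can be chosen so that $\mathcal G$ has a NE $\mu^\star$ with circular inputs and the following properties.*

1. *The input of user 1 has $\kappa_4<0$, and $R_q(\mu^\star)>R_q^{\rm WF}$ for every $q$.*
2. *$R_1(\mu^\star)>\frac34\log(1+P_1/\sigma_1^2)-\delta$, whereas $R_q^{\rm WF}<\delta$ for every $q$.*
3. *There is $\varepsilon>0$ such that, if Algorithm 1 starts from circular laws with $\operatorname{dist}(\mu_q^{(0)},\mu_q^\star)\le\varepsilon$ for all $q$, then under every schedule every update of user 1 has $\kappa_4\le-\varepsilon$.*

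*A NE with these properties also exists for all coefficients, budgets and noise levels in a neighborhood of the chosen ones.*

**Proof.** We construct a product set of laws that excludes the Gaussian profile and is mapped into itself by the best responses. See Appendices A and B. ∎

**Remark 1 – How the equilibrium sustains itself.** For $\kappa\ge-P^2$, let $\mathsf R(P,\kappa)$ be the *on-off ring*: the circular law with
$$
|X|^2=2P+\frac\kappa P\quad\text{with probability }\frac{P^2}{2P^2+\kappa},\qquad X=0\ \text{ otherwise}.
$$
It has power $P$ and fourth cumulant $\kappa$. By the Cauchy–Schwarz inequality $(E|X|^4)^2\le P\,E|X|^6$, every circular law with these two values satisfies
$$
\kappa_6\ \ge\ \varphi(P,\kappa):=\frac{\kappa^2}{P}-5P\kappa-2P^3\ \ge\ -9P^3, \tag{1}
$$
and the on-off ring attains the first bound. Three users form a loop.

- User 2 has a tiny budget and a very noisy receiver. Its best response cancels the small negative fourth cumulant of its interference. By (1), doing so with little power creates a huge sixth cumulant.
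- User 3 has a large budget and is also at low SNR. It cannot cancel that sixth cumulant. It therefore makes its own as small as possible and transmits nearly an on-off ring.
- User 1 sees interference concentrated near a point and a circle, so it obtains a high rate. The curvature of the circle gives its best response a small negative fourth cumulant, which closes the loop.

Each cross link attenuates the cumulants. The factor $1/P$ in (1) makes up for any fixed attenuation.

The next theorem covers frequency-selective channels.

**Theorem 2.** *Let $N\ge2$ and $Q\ge3$. Assume that all cross coefficients are nonzero and that (C1) holds. Fix $\delta>0$.*

*(a) Without masks, there are budgets and noise spectra for which $R_q^{\rm WF}<\delta$ for all $q$, while some NE of $\mathcal G$ has $R_q>R_q^{\rm WF}$ for all $q$ and $R_1>1/\delta$.*

*(b) If $N>Q$, there are budgets, masks and noise spectra for which $R_q^{\rm WF}<\delta$ for all $q$, while some NE has $R_q>1/\delta$ for all $q$. Moreover, $\mathcal G$ then has at least $2^{N-1}$ equilibria with the waterfilling PSD.*

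**Proof.** See Appendix B. ∎

**Remark 2 – Deviations with memory.** At these equilibria each user faces a memoryless channel and attains its capacity. Inputs with memory, over blocks of any length, therefore offer no profitable deviation.

**Remark 3 – Comparison with previous conditions.** Theorems 1 and 2 are consistent with [1]–[5], which concern Gaussian inputs. The hypotheses of both theorems are preserved when all cross gains are scaled down. The conclusions therefore also apply to channels that meet the stricter gain bounds listed in [1, Corollary 2].

## 4 Two Special Cases: Balanced Networks and Two Users

Throughout this section $N=1$. Let $\mathbf P=(P_q)$, $\boldsymbol\sigma^2=(\sigma_q^2)$, and let $\mathbf V=\mathbf P+\mathbf S\mathbf P+\boldsymbol\sigma^2$ be the vector of total received powers. Vector inequalities are componentwise.

**Balanced networks.** Conditions that involve the budgets and noise levels do force Gaussian signaling.

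**Theorem 3.** *Assume (C1) and*
$$
\mathbf S^2\mathbf P\le\mathbf P,\qquad \mathbf S\mathbf V\le\mathbf V. \tag{C2}
$$
*From any feasible profile and under any schedule, the laws generated by Algorithm 1 converge weakly to $\mathcal{CN}(0,P_q)$. In particular, the Gaussian profile is the only NE of $\mathcal G$.*

**Proof.** See Appendix C. ∎

The identity $\mathbf V-\mathbf S\mathbf V=(\mathbf P-\mathbf S^2\mathbf P)+(\boldsymbol\sigma^2-\mathbf S\boldsymbol\sigma^2)$ gives simpler sufficient conditions.

**Corollary 1.** *The conclusions of Theorem 3 hold if $\mathbf S\mathbf P<\mathbf P$ and $\mathbf S\boldsymbol\sigma^2\le\boldsymbol\sigma^2$. For two users they hold, for all budgets, if $S_{12}\sigma_2^2<\sigma_1^2$ and $S_{21}\sigma_1^2<\sigma_2^2$.*

**Two users.** When the spectral radius exceeds one, two users suffice for a non-Gaussian equilibrium.

**Proposition 1.** *Let $Q=2$ and $S_{12}S_{21}>1$. For any positive budgets there are noise levels for which $\mathcal G$ has a non-Gaussian NE with circular inputs.*

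**Proof.** See Appendix C. ∎

## 5 Conclusion

With three or more mutually interfering users, weak cross gains make the equilibrium unique among Gaussian inputs, but they do not guarantee uniqueness among all inputs. For suitably unbalanced budgets and noise levels, another exact equilibrium gives every user a higher rate, and the gap can be arbitrarily large. In balanced single-carrier networks, selfish updates lead to Gaussian inputs under every asynchronous schedule.

Two questions remain. The proof uses compactness and gives no numerical bound on the imbalance required. We also have not decided whether two users satisfying (C1), but not (C2), can have a non-Gaussian equilibrium.

# Appendix

## A Properties of the Best Response

We write $\gamma_v$ for the law $\mathcal{CN}(0,v)$ and for its density, $h$ for differential entropy, $h_2$ for binary entropy, and $D$ for relative entropy. The following standard facts concern complex random variables.

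- **F1** [12]. For independent $T,T'$, the entropy power inequality reads $e^{h(T+T')}\ge e^{h(T)}+e^{h(T')}$. Also $e^{h(T)}\le\pi e\operatorname{Var}T$, and equality requires $T$ to be Gaussian.
- **F2** (Donsker–Varadhan). For bounded $\psi$, $D(T\|T')\ge E\psi(T)-\log Ee^{\psi(T')}$.
- **F3** [13]. Let $Z\sim\gamma_{\sigma^2}$ be independent of $T$. On sets of bounded power, $h(T+Z)$ is jointly continuous in $\sigma^2>0$ and in the law of $T$, with the weak topology. Indeed, the densities converge pointwise, are uniformly bounded, and have bounded second moments.
- **F4** (Cramér [14]). If a sum of independent variables is Gaussian, so is each summand.

In this appendix $Y=X+U+Z$, with independent terms and $Z\sim\gamma_{\sigma^2}$. Let $C(p)$ be the maximum of $I(X;Y)$ subject to $E|X|^2\le p$. A *best response* is a maximizer for $p=P>0$.

**Lemma 1.** *Let $V\ge P+E|U|^2+\sigma^2$. The function $C$ is concave, and every supergradient $\lambda$ of $C$ at $P$ satisfies $\lambda\ge1/V$. The best response exists and is unique in law. It has mean zero and power $P$, it is circular if $U$ is, and*
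$$
\Pr\{|X|^2>t\}\le\frac{6}{\lambda\sigma^2}e^{-\lambda t/2}\le\frac{6V}{\sigma^2}e^{-t/(2V)},\qquad t\ge0. \tag{2}
$$
*For $U$ of bounded power, the best response, its moments and its rate depend continuously on $\sigma^2$ and on the law of $U$, with the weak topology.*

**Proof.** Existence follows from F3 and weak compactness. Concavity of $C$ follows from concavity of mutual information in the input law.

By F1, adding independent Gaussian power $s$ to a feasible input raises the rate by at least $\log(1+s/V)$. Thus $\lambda\ge1/V$. It also follows that a maximizer has variance $P$, and hence mean zero. Revealing $U$ to the receiver gives $C(p)\le\log(1+p/\sigma^2)$. Since $C(0)=0$, we get $\lambda P\le C(P)$ and $\lambda\sigma^2\le1$.

Let $\alpha>0$ be the probability of $\{|X|^2>t\}$. Let $p_1>t$ and $p_0$ be the conditional powers on this event and on its complement. Conditioning on the event gives
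$$
C(P)\le h_2(\alpha)+(1-\alpha)C(p_0)+\alpha C(p_1).
$$
Insert $C(p_0)\le C(P)+\lambda(p_0-P)$, $(1-\alpha)(p_0-P)=-\alpha(p_1-P)$ and $h_2(\alpha)\le\alpha\log(e/\alpha)$. Using $\lambda P\le C(P)$, we obtain $\log(\alpha/e)\le C(p_1)-\lambda p_1$. Since
$$
e^{C(p_1)}\le1+\frac{p_1}{\sigma^2}\le\frac{2}{\lambda\sigma^2}e^{\lambda p_1/2},
$$
the bound (2) follows.

Strict concavity of entropy makes the optimal output law unique. The characteristic function of $U+Z$ is nonzero near the origin, so that of $X$ is determined there. By (2) it is analytic, so it is determined everywhere. Uniqueness implies circularity when $U$ is circular. Uniqueness, compactness and F3 give weak continuity and continuity of the rate. The bound (2) then gives continuity of the moments. ∎

The next lemma describes users 2 and 3.

**Lemma 2 (low SNR).** *Fix $P$ and $B$, and let $U$ range over the circular laws with $Ee^{|U|^2/B}\le2$. Let $X$ be the best response. The following limits hold as $\sigma^2\to\infty$, uniformly in $U$.*

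*(a) If $\kappa_4(U)\le P^2$, then $\kappa_4(X)+\kappa_4(U)\to0$. If in addition*
$$
\kappa_6(U)+\varphi(P,-\kappa_4(U))\ge0, \tag{3}
$$
*then $\operatorname{dist}(X,\mathsf R(P,-\kappa_4(U)))\to0$.*

*(b) If $\kappa_4(U)\ge P^2$, then $\operatorname{dist}(X,\mathsf R(P,-P^2))\to0$.*

**Proof.** Put $V=P+E|U|^2+\sigma^2$. Among circular inputs of power $P$, the best response minimizes $D(Y\|\gamma_V)$. Let $X^\circ$ have the ring law named in the statement, and let $Y^\circ$ be its output. Put $m=3$ in case (a) and $m=2$ in case (b).

Let $L_j$ be the Laguerre polynomials and $\ell_j(y)=(-1)^jL_j(|y|^2/V)$. These functions are orthonormal in $L^2(\gamma_V)$. Since $\ell_j$ lies in the Gaussian chaos of order $2j$, hypercontractivity gives $\|\ell_j\|_{L^3(\gamma_V)}\le2^j$ [15, Chapter 5]. Define $\alpha_j(Y)=V^jE\ell_j(Y)$. Then
$$
\alpha_1=0,\qquad\alpha_2=\kappa_4(Y)/2,\qquad\alpha_3=\kappa_6(Y)/6 .
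$$
In particular $\alpha_j(Y^\circ)=0$ for $1\le j<m$.

*Step 1: upper bound.* The Laguerre generating function gives
$$
\sum_{j\ge0}\alpha_j(Y^\circ)\frac{s^j}{j!}=e^{-sV}E\,I_0(2\sqrt s\,|Y^\circ|)=e^{-sV}Ee^{2\sqrt s\operatorname{Re}Y^\circ},
$$
where $I_0$ is the modified Bessel function. The Gaussian noise cancels from the right side. What remains is an entire function of $s$, bounded by $Ke^{K|s|}$ with $K=K(P,B)$. Cauchy's estimate on $|s|=j$ gives $|\alpha_j(Y^\circ)|\le K_1^j$, with $K_1=K_1(P,B)$.

For large $V$, the series $\xi=\sum_{j\ge m}\alpha_j(Y^\circ)V^{-j}\ell_j$ therefore converges in $L^3(\gamma_V)$, with norm $O(V^{-m})$. The circular measure $(1+\xi)\gamma_V$ has the same moments as $Y^\circ$. Both have an exponential moment in $|y|^2$, so they coincide. The inequality $(1+\xi)\log(1+\xi)\le\xi+\xi^2/2+|\xi|^3/2$ now yields
$$
V^{2m}D(Y\|\gamma_V)\le V^{2m}D(Y^\circ\|\gamma_V)\le\tfrac12\alpha_m(Y^\circ)^2+o(1). \tag{4}
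$$

*Step 2: lower bound.* For $2\le j\le m$, apply F2 to
$$
\psi(y)=tV^{-m}\ell_j(y)\,\mathbf 1\{|y|^2\le V\log^2V\}.
$$
This function tends to zero uniformly. By (2), $|Y|^2/V$ has uniformly exponential tails, so the truncation changes $E\ell_j(Y)$ by less than any power of $1/V$. The same holds under $\gamma_V$. Hence, uniformly for bounded $t$,
$$
V^{2m}D(Y\|\gamma_V)\ge tV^{m-j}\alpha_j(Y)-t^2/2-o(1).
$$
By (4), the choices $t=\pm1$ show that $V^{m-j}\alpha_j(Y)$ is bounded. Taking $t$ equal to this number gives
$$
V^{m-j}|\alpha_j(Y)|\le|\alpha_m(Y^\circ)|+o(1). \tag{5}
$$

*Step 3: conclusion.* In case (b), $\alpha_2(Y^\circ)\ge0$. Thus (5) gives $\kappa_4(X)\le-P^2+o(1)$, that is, $E(|X|^2-P)^2\to0$. This proves (b).

In case (a), (5) with $j=2$ gives $\kappa_4(X)+\kappa_4(U)=O(1/V)$. Under (3) we have $\alpha_3(Y^\circ)\ge0$, so $j=3$ gives $E|X|^6\le E|X^\circ|^6+o(1)$. With $L=2P-\kappa_4(U)/P$, it follows that
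$$
E\big[|X|^2(|X|^2-L)^2\big]\to0 .
$$
The sixth moments are bounded, so the laws of $X$ are precompact for $\operatorname{dist}$. Along any sequence on which $L$ converges, a limit law is circular, has power $P$, and is supported on $|x|^2\in\{0,\lim L\}$. It is therefore the corresponding on-off ring. ∎

The last lemma describes user 1.

**Lemma 3 (ring interference).** *Fix $P$ and $\sigma^2$, and put $v=P+\sigma^2$. Let $U$ be uniform on the circle of radius $d$ with probability $w$, and zero otherwise. As $d\to\infty$ and $w\to1/2$, the best response satisfies*
$$
d^2\kappa_4(X)\to-\frac{v^3}{11},\qquad \liminf I(X;Y)\ge\frac34\log\Big(1+\frac P{\sigma^2}\Big).
$$

**Proof.** Assume $w\in[1/3,2/3]$. Constants depend only on $P$ and $\sigma^2$. Revealing whether $U=0$ adds at most $\log 2$ to the rate, so
$$
\tfrac13\log(1+p/\sigma^2)-\log2\le C(p)\le\log(1+p/\sigma^2).
$$
Hence $C(p')\ge C(P)+1$ for some constant $p'$, and $\lambda\ge1/p'$. By (2), the variables $|X|^2$ have uniformly exponential tails.

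Write $T=X+Z$. Let $G\sim\gamma_P$, $T_G=G+Z$ and $Y_G=T_G+U$.

*Step 1: expansion of the payoff.* The density of $Y_G$ is
$$
g(y)=\gamma_v(y)\Big[1-w+we^{-d^2/v}I_0(2d|y|/v)\Big].
$$
Put $f(y)=-E\log g(y+U)$. We claim that, for all $y$,
$$
f(y)=c+\Big(1-\frac w2\Big)\Big(\log v+\frac{|y|^2}v\Big)-\frac{w|y|^4}{32vd^2}+O\Big(\frac{1+|y|^6}{d^4}\Big), \tag{6}
$$
where $c=h_2(w)+\log\pi+\frac w2\log(4\pi d^2)-wv/(16d^2)$.

Suppose first that $|y|\le d/4$. Up to a relative error $O(de^{-d^2/(2v)})$, the bracket in $g$ equals $1-w$ at $y$, and equals its Bessel term at $y+de^{i\theta}$. We use
$$
\log I_0(z)=z-\tfrac12\log(2\pi z)+\frac1{8z}+O(z^{-2}).
$$
For $r=|y+de^{i\theta}|$ and uniform $\theta$, we have $Er^2=d^2+|y|^2$, $E\log r=\log d$, and
$$
Er=d+\frac{|y|^2}{4d}+\frac{|y|^4}{64d^3}+O\Big(\frac{|y|^6}{d^5}\Big),\qquad E\frac1r=\frac1d+O\Big(\frac{|y|^2}{d^3}\Big).
$$
Substitution gives (6). If $|y|>d/4$, the bounds $(1-w)\gamma_v\le g\le1/(\pi v)$ give $f(y)=O(|y|^2)$. Every term of (6) is then $O(|y|^6/d^4)$, so the claim holds there too.

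We have $h(Y_G)=Ef(T_G)$. The same formula with $\sigma^2$ in place of $v$ gives $h(U+Z)$. Thus $I(G;Y_G)=(1-w/2)\log(v/\sigma^2)+o(1)$, which proves the rate bound.

For any circular input of power $P$ with finite sixth moment, $h(Y)=Ef(T)-D(Y\|Y_G)$. Put $s=-d^2\kappa_4(X)$, and let $p_T$ be the density of $T$. By (6),
$$
\Gamma:=d^4\big[h(Y)-h(Y_G)\big]=\frac{ws}{32v}-d^4D(Y\|Y_G)+O(\epsilon_T), \tag{7}
$$
where $\epsilon_T=\int(1+|y|^6)\,|p_T-\gamma_v|\,dy$.

For the best response, $\Gamma\ge0$, $s\le d^2P^2$, and $\epsilon_T$ is bounded. Hence $D(Y\|Y_G)=O(d^{-2})$. By Pinsker's inequality, the total variation distance between $Y$ and $Y_G$ tends to zero. On the disc $|y|\le d/2$, the ring components of both laws have vanishing mass. So $\int|p_T-\gamma_v|\to0$, and the uniform tails give $\epsilon_T\to0$.

*Step 2: upper bound on $\Gamma$.* Define
$$
\pi_0(y)=|y|^4-4v|y|^2+2v^2,\qquad\pi_1(x)=x^4-3vx^2+\tfrac34v^2 .
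$$
Direct computation gives
$$
E\pi_0(T)=\kappa_4(X),\qquad E\pi_1(\operatorname{Re}T)=\tfrac38\kappa_4(X),
$$
$$
E\pi_0(T_G)^2=4v^4,\qquad E\pi_1(\operatorname{Re}T_G)^2=\tfrac32v^4 .
$$
Let $\Xi(y)$ equal $\pi_0(y)$ if $|y|\le\log d$, equal $\pi_1(|y|-d)$ if $\big||y|-d\big|\le\log d$, and vanish elsewhere. Taylor expansion gives
$$
\pi_1(|y+d|-d)=\pi_1(\operatorname{Re}y)+\frac{\pi_1'(\operatorname{Re}y)(\operatorname{Im}y)^2}{2d}+O\Big(\frac{1+|y|^6}{d^2}\Big).
$$
The middle term is odd, so it has mean zero under circular laws. Truncation errors are smaller than any power of $1/d$. Put $\omega=1-5w/8$, which tends to $11/16$. Since $\epsilon_T\to0$,
$$
E\Xi(Y)-E\Xi(Y_G)=\omega\kappa_4(X)+o(d^{-2}),\qquad\operatorname{Var}\Xi(Y_G)=4v^4\omega+o(1).
$$
Apply F2 to $-t\,\Xi/d^2$, which tends to zero uniformly. Together with (7), this gives, for every fixed real $t$,
$$
\Gamma\le\frac{ws}{32v}-\omega\,(ts-2v^4t^2)+o(1).
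$$
Since $\Gamma\ge0$, the choices $t=0$ and $t=1/v$ show that $s$ is bounded. Along a subsequence with $s\to\bar s$, take $t=\bar s/(4v^4)$. Then
$$
\limsup\Gamma\le\Phi(\bar s),\qquad\Phi(x):=\frac{x}{64v}-\frac{11x^2}{128v^4}. \tag{8}
$$

*Step 3: lower bound on $\Gamma$.* Let $\psi_0(x)=(|x|^4-4P|x|^2+2P^2)/(4P^4)$. In $L^2(\gamma_P)$, its inner products with $1,|x|^2,|x|^4$ are $0,0,1$. Gaussian conditioning gives
$$
E[\psi_0(G)\mid T_G]=\frac{\pi_0(T_G)}{4v^4},\qquad E[\psi_0(G)\mid\operatorname{Re}T_G]=\frac{\pi_1(\operatorname{Re}T_G)}{4v^4}. \tag{9}
$$
Take a bounded radial $\psi$ with the same three inner products. Such functions approximate $\psi_0$ arbitrarily well in $L^2(\gamma_P)$.

Fix a real $s'$. For large $d$, let $X'$ have density $(1-s'\psi/d^2)\gamma_P$, with $T'=X'+Z$ and $Y'=T'+U$. This input has power $P$ and $\kappa_4(X')=-s'/d^2$. The density of $T'$ is $(1-s'\tilde\psi/d^2)\gamma_v$, where $\tilde\psi(y)=E[\psi(G)\mid T_G=y]$ is bounded and continuous. Hence $\epsilon_{T'}\to0$. By circularity and convexity of relative entropy,
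$$
D(Y'\|Y_G)\le(1-w)\,D(T'\|T_G)+w\,D\big(|T'+d|\ \big\|\ |T_G+d|\big).
$$
The likelihood ratio in the last term is $1-s'd^{-2}E\big[\tilde\psi(T_G)\,\big|\,|T_G+d|\big]$.

In the coordinates $(|y+d|-d,\ d\arg(y+d))$, the density of $T_G$ and the function $\tilde\psi$ converge pointwise to their Cartesian forms. By Scheffé's lemma and boundedness of $\tilde\psi$, the second moment of this conditional expectation tends to that of $E[\tilde\psi(T_G)\mid\operatorname{Re}T_G]$. Therefore
$$
\limsup d^4D(Y'\|Y_G)\le\frac{s'^2}{4}\Big(E\big[\tilde\psi(T_G)^2\big]+E\big[E[\tilde\psi(T_G)\mid\operatorname{Re}T_G]^2\big]\Big).
$$
By (9), the right side tends to $11s'^2/(128v^4)$ as $\psi\to\psi_0$. The best response is at least as good as $X'$, so (7) gives $\liminf\Gamma\ge\Phi(s')$ for every $s'$.

With (8), this shows that every limit point $\bar s$ maximizes $\Phi$. The only maximizer is $v^3/11$. ∎

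## B Proof of Theorems 1 and 2

### Proof of Theorem 1

All laws in this proof are circular. By Lemma 1, the best response to circular interference is circular and is optimal among all laws. Put $A_{qr}=S_{qr}^2$, so that $\kappa_4(U_q)=\sum_rA_{qr}\kappa_4(X_r)$.

*Step 1: target values for the fourth cumulants.* Condition (C1) implies $A_{23}A_{32}<1$. The inequalities $A_{21}\le A_{23}A_{31}$ and $A_{31}\le A_{32}A_{21}$ therefore cannot both hold. Exchanging users 2 and 3 if necessary, assume $A_{21}>A_{23}A_{31}$. Define
$$
c_1=-1,\qquad c_2=\frac{A_{21}-A_{23}A_{31}}{1-A_{23}A_{32}}>0,\qquad c_3=A_{31}-A_{32}c_2,
$$
and $c_r=0$ for $r\ge4$. Then $c_q=-\sum_rA_{qr}c_r$ for $q=2,3$.

By (C1) there is a positive vector $\mathbf u$ with $\mathbf S\mathbf u<\mathbf u$. It satisfies $\sum_rA_{qr}u_r^2<u_q^2$. Let $b_q=tu_q^2$, with $t>0$ so small that $b_1<1$ and $b_2<c_2$. With $P_3$ still to be chosen, put
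$$
\eta=\frac{(P_1+\sigma_1^2)^3}{22\,S_{13}P_3},\qquad J_q=[\eta(c_q-b_q),\ \eta(c_q+b_q)].
$$
Then $J_1\subset(-\infty,0)$ and $J_2\subset(0,\infty)$. For $q=2,3$,
$$
\kappa_4(X_r)\in J_r\ \text{ for all }r\ne q\quad\Longrightarrow\quad-\kappa_4(U_q)\in J_q', \tag{10}
$$
where $J_q'$ is a fixed compact subset of the interior of $J_q$.

*Step 2: choice of $P_3$.* Let $\mathcal R_3=\{\mathsf R(P_3,\kappa):\kappa\in J_3\}$. For large $P_3$ this set is well defined and compact. Suppose that $\mu_3\in\mathcal R_3$ and that the other interferers of user 1 are silent. As $P_3\to\infty$, Lemma 3 applies with $w\to1/2$ and $d^2/(2S_{13}P_3)\to1$, uniformly on $\mathcal R_3$. It gives $\kappa_4(\mathsf{BR}_1)/\eta\to-1$.

Fix $P_3$ so large that $P_1/(S_{13}P_3)<\delta$ and that, on $\mathcal R_3$,
$$
\kappa_4(\mathsf{BR}_1)\in\operatorname{int}J_1,\qquad R_1(\mathsf{BR}_1,\mu_{-1})>\tfrac34\log(1+P_1/\sigma_1^2)-\delta . \tag{11}
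$$
By Lemma 1 and compactness, there is $\varepsilon_3\in(0,1)$ such that (11) holds whenever $\operatorname{dist}(\mu_3,\mathcal R_3)\le\varepsilon_3$ and all users other than 1 and 3 have power at most $\varepsilon_3$.

*Step 3: choice of the other budgets.* All remaining budgets will be smaller than $\min(\varepsilon_3,\delta)$. Once $\sigma_q^2$ has been chosen, let $\bar V_q$ be twice the total power that receiver $q$ would get if these budgets were equal to one. Let $\mathcal B_q$ be the set of laws of power exactly $P_q$ that satisfy the last bound in (2), with $V=\bar V_q$ and $\sigma^2=\sigma_q^2$. This set is convex and weakly compact, and it contains every best response of user $q$ to circular inputs. On $\mathcal B_q$, weak convergence implies convergence of all moments and convergence in $\operatorname{dist}$.

For $r\ge4$, set $\sigma_r^2=1$. On $\mathcal B_r$ we have $(E|X|^4)^2\le P_rE|X|^6=O(P_r)$. Choose $P_r$ so small that $\kappa_4\in J_r$ throughout $\mathcal B_r$. Define
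$$
\mathcal K_1=\{\mu\in\mathcal B_1:\kappa_4(\mu)\in J_1\},\qquad\mathcal K_r=\mathcal B_r\quad(r\ge4).
$$
These sets are nonempty, compact and convex, because $\kappa_4$ is affine on laws of a fixed power.

Since $J_2\subset(0,\infty)$, the number $M=\min_{\kappa\in J_2}\varphi(P_2,\kappa)$ tends to infinity as $P_2\to0$. Fix $P_2$ so small that
$$
M\ge9\sum_{r\ne2}S_{2r}^3P_r^3,\qquad S_{32}^3M\ge9P_3^3+9\sum_{r\ne2,3}S_{3r}^3P_r^3 . \tag{12}
$$
Let $\mathcal R_2$ be the closed convex hull of $\{\mathsf R(P_2,\kappa):\kappa\in J_2\}$. Its members are supported in one disc and have power $P_2$. They satisfy $\kappa_4\in J_2$ and, by (1), $\kappa_6\ge M$.

*Step 4: choice of $\sigma_3^2$.* Let $\mu_2\in\mathcal R_2$, and let $\mu_r\in\mathcal K_r$ for $r\ne2,3$. Then $Ee^{|U_3|^2/B}\le2$ for some $B$ that does not depend on these laws, on $\sigma_2^2$ or on $\sigma_3^2$. By (10), $-\kappa_4(U_3)\in J_3'$. By (1) and the second inequality in (12), condition (3) holds.

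Lemma 2(a) therefore lets us fix $\sigma_3^2>P_3/\delta$ such that
$$
\kappa_4(\mathsf{BR}_3)\in\operatorname{int}J_3,\qquad\operatorname{dist}(\mathsf{BR}_3,\mathcal R_3)<\varepsilon_3 . \tag{13}
$$
By Lemma 1 and compactness, there is $\varepsilon_2>0$ such that (13) still holds for all $\mu_2$ in
$$
\mathcal K_2=\{\mu:\ E_\mu|X|^2\le P_2,\ \operatorname{dist}(\mu,\mathcal R_2)\le\varepsilon_2\}.
$$
The set $\mathcal K_2$ is convex and weakly compact, since $\operatorname{dist}^2$ is jointly convex and weakly lower semicontinuous. It does not depend on $\sigma_2^2$. Define also the compact set
$$
\mathcal K_3=\{\mu\in\mathcal B_3:\ \kappa_4(\mu)\in J_3,\ \operatorname{dist}(\mu,\mathcal R_3)\le\varepsilon_3\}.
$$

*Step 5: choice of $\sigma_2^2$.* Let $\mu_r\in\mathcal K_r$ for all $r\ne2$. These laws lie in the sets $\mathcal B_r$, which are now fixed. Hence $Ee^{|U_2|^2/B'}\le2$ for some $B'$ independent of $\sigma_2^2$. By (10), $-\kappa_4(U_2)\in J_2$. By (1) and the first inequality in (12), condition (3) holds. Lemma 2(a) lets us fix $\sigma_2^2\ge1$ such that
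$$
\operatorname{dist}(\mathsf{BR}_2,\mathcal R_2)<\varepsilon_2 . \tag{14}
$$

*Step 6: the equilibrium.* By (11), (13) and (14), each $\mathsf{BR}_q$ maps $\prod_{r\ne q}\mathcal K_r$ into $\mathcal K_q$. The set $\mathcal K_3$ need not be convex, so we eliminate user 3. Given $(\mu_q)_{q\ne3}$, first compute $\mu_3=\mathsf{BR}_3(\mu_{-3})$ and then compute the best responses of all the other users. This is a weakly continuous self-map of the nonempty compact convex set $\prod_{q\ne3}\mathcal K_q$. By the Schauder–Tychonoff theorem it has a fixed point. Together with its $\mu_3$, this point is a NE $\mu^\star$.

We have $\kappa_4(\mu_1^\star)\in J_1$, so $X_1$ is not Gaussian. By F4, $U_q+Z_q$ is not Gaussian for $q\ne1$. Neither is $U_1+Z_1$, since otherwise the best response of user 1 would be Gaussian. Comparing with a Gaussian deviation and using F1, we get
$$
R_q(\mu^\star)\ge\log\big(1+\pi eP_qe^{-h(U_q+Z_q)}\big)>\log\Big(1+\frac{P_q}{\sigma_q^2+\sum_rS_{qr}P_r}\Big)=R_q^{\rm WF}.
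$$
This proves property 1. Property 2 follows from (11) and from the inequalities $P_1/(S_{13}P_3)<\delta$ and $P_q/\sigma_q^2<\delta$ for $q\ge2$.

*Step 7: robustness.* The conditions (11), (13) and (14) are strict, and they hold on the compact set $\prod_q\mathcal K_q$. By Lemma 1, they still hold when each $\mathcal K_q$ is replaced by its $\varepsilon$-neighborhood among feasible circular laws, for small $\varepsilon$. Suppose that Algorithm 1 starts in these neighborhoods. By induction, every update of user $q$ lies in $\mathcal K_q$, whatever the delays. Taking also $\varepsilon\le\eta(1-b_1)$ proves property 3.

Finally, after rescaling the inputs, a small change of the budgets is a small change of the coefficients and noise levels. Under such changes, the best responses stay in $\mathcal B_q$ because of the factor two in $\bar V_q$. The strict conditions persist by Lemma 1. Step 6 and the preceding paragraph then apply unchanged. ∎

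### Proof of Theorem 2

Suppose that the interferers of user $q$ use independent carriers, and let $C_k$ be the function $C$ for user $q$ on carrier $k$. Any input with PSD $p$ then has rate at most $\sum_kC_k(p(k))$, and independent per-carrier best responses attain this value. A product of single-carrier equilibria is thus a NE as soon as each user's PSD maximizes this concave sum. Note that the gain matrix of every carrier satisfies (C1).

(a) Apply Theorem 1 to carrier 1, with $P_1/\sigma_1^2$ so large that $R_1>1/\delta$. Let $V_q(1)$ be the total power at receiver $q$ on that carrier. For $k\ge2$, set $\sigma_q^2(k)=V_q(1)$ and let all users be silent. Moving power $p$ away from carrier 1 loses at least $p/V_q(1)$, by Lemma 1, and gains at most $p/V_q(1)$ elsewhere. So the profile is a NE. The same argument applies to Gaussian inputs with this PSD. By (C1), they form the unique waterfilling NE. The rate claims now follow from Theorem 1.

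(b) Apply Theorem 1, with $\delta/N$ in place of $\delta$, to each carrier $k<N$. Let every user play the role of user 1 on at least one of these carriers, with a rate above $1/\delta$. Take the resulting powers as the masks on these carriers. Leave carrier $N$ unmasked, and set each budget equal to the sum of that user's finite masks plus one.

On carrier $N$, let all users transmit $\mathcal{CN}(0,1)$, and choose $\sigma_q^2(N)$ larger than $N/\delta$ and than every $V_q(k)$, $k<N$. By Lemma 1, the marginal value of power on each masked carrier is at least $1/V_q(k)$. This exceeds the marginal value on carrier $N$, so the PSD is optimal.

The argument holds whether each masked carrier uses its Gaussian or its non-Gaussian equilibrium. This gives $2^{N-1}$ equilibria. The all-Gaussian one is the waterfilling NE, and its rates are below $\delta$. The one that is non-Gaussian on every masked carrier has all rates above $1/\delta$. ∎

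## C Proof of Theorem 3 and Proposition 1

### Proof of Theorem 3

For large $n$, every input perceived in an update is a best response to earlier best responses. By Lemma 1, all these inputs have mean zero and full power. For an update of user $q$, let $U_q$ be the interference it perceived, $X_q$ its response, and $Y_q=X_q+U_q+Z_q$. Define the deficit
$$
\Delta_q=V_q-\frac{e^{h(Y_q)}}{\pi e}\in[0,V_q].
$$

Write $U_q=\sum_ra_{qr}X_r$. Each $X_r$ was the response to some interference $U_r$, with deficit $\Delta_r$. Realize all the variables $X_r,U_r,Z_r$, for $r\ne q$, independently. User $q$ could have transmitted
$$
X'=\sum_ra_{qr}U_r+G,
$$
where $G$ is independent circular Gaussian with power $P_q-(\mathbf S^2\mathbf P)_q\ge0$. This input has power $P_q$. Its output has the same law as
$$
\sum_ra_{qr}(X_r+U_r+Z_r)+G',
$$
where $G'$ is independent circular Gaussian with power $V_q-(\mathbf S\mathbf V)_q\ge0$. By F1 and optimality of $X_q$,
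$$
V_q-\Delta_q\ge\sum_rS_{qr}(V_r-\Delta_r)+V_q-(\mathbf S\mathbf V)_q .
$$
Thus $\Delta_q\le\sum_rS_{qr}\Delta_r$. Since $\tau_r^q(n)\to\infty$, the vector $\bar{\boldsymbol\Delta}$ of upper limits satisfies $\mathbf 0\le\bar{\boldsymbol\Delta}\le\mathbf S\bar{\boldsymbol\Delta}$. By (C1) it is zero. Hence $D(Y_q\|\gamma_{V_q})\to0$.

Talagrand's inequality $\operatorname{dist}(Y,\gamma_V)^2\le V\,D(Y\|\gamma_V)$ [16] shows that $Y_q\to\gamma_{V_q}$ in $\operatorname{dist}$. In particular,
$$
E[Y_q^2]=E[X_q^2]+\sum_ra_{qr}^2E[X_r^2]\to0 .
$$
The same argument with upper limits gives $E[X_q^2]\to0$. By F4, every weak limit point of $X_q$ is Gaussian. Since $X_q=E[Y_q\mid X_q]$, the variables $|X_q|^2$ are uniformly integrable. The limit therefore has mean zero, power $P_q$ and $E[X^2]=0$, so it is $\mathcal{CN}(0,P_q)$.

A NE generates a constant sequence, so the Gaussian profile is the only one. ∎

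### Proof of Proposition 1

Put $A_{qr}=S_{qr}^2$ and $\nu=\mathsf R(P_2,-P_2^2)$, the uniform law on a circle. By Lemma 2(a), $\kappa_4(\mathsf{BR}_1(\nu))\to A_{12}P_2^2$ as $\sigma_1^2\to\infty$. Since $A_{12}A_{21}>1$, we can fix $\sigma_1^2$ so that
$$
A_{21}\,\kappa_4(\mathsf{BR}_1(\mu_2))>P_2^2
$$
at $\mu_2=\nu$. By Lemma 1, this holds on the set $\mathcal K$ of feasible circular laws within some distance $\varepsilon$ of $\nu$. The laws $\mathsf{BR}_1(\mu_2)$ obey a common bound (2). By Lemma 2(b), for large $\sigma_2^2$ the map $\mathsf{BR}_2\circ\mathsf{BR}_1$ sends the compact convex set $\mathcal K$ into itself. A fixed point gives a NE with $\kappa_4(X_1)>0$. ∎

## References

[1] G. Scutari, D. P. Palomar, and S. Barbarossa, "Asynchronous iterative waterfilling for Gaussian frequency-selective interference channels," *IEEE Trans. Inf. Theory*, vol. 54, 2008. arXiv:0801.2480.

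[2] W. Yu, G. Ginis, and J. M. Cioffi, "Distributed multiuser power control for digital subscriber lines," *IEEE J. Sel. Areas Commun.*, vol. 20, 2002.

[3] Z.-Q. Luo and J.-S. Pang, "Analysis of iterative waterfilling algorithm for multiuser power control in digital subscriber lines," *EURASIP J. Adv. Signal Process.*, article 024012, 2006.

[4] R. Etkin, A. Parekh, and D. Tse, "Spectrum sharing for unlicensed bands," *IEEE J. Sel. Areas Commun.*, vol. 25, 2007.

[5] K. W. Shum, K.-K. Leung, and C. W. Sung, "Convergence of iterative waterfilling algorithm for Gaussian interference channels," *IEEE J. Sel. Areas Commun.*, vol. 25, 2007.

[6] E. Abbe and L. Zheng, "A coordinate system for Gaussian networks," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[7] A. Dytso, D. Tuninetti, and N. Devroye, "Interference as noise: Friend or foe?" *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[8] R. A. Berry and D. N. C. Tse, "Shannon meets Nash on the interference channel," *IEEE Trans. Inf. Theory*, vol. 57, 2011. arXiv:1007.1756.

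[9] Y. Wu and S. Verdú, "The impact of constellation cardinality on Gaussian channel capacity," in *Proc. Allerton Conf.*, 2010.

[10] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.

[11] S. Shamai and I. Bar-David, "The capacity of average and peak-power-limited quadrature Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 41, 1995.

[12] T. M.Ately Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[13] M. Godavarti and A. Hero, "Convergence of differential entropies," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[14] H. Cramér, "Über eine Eigenschaft der normalen Verteilungsfunktion," *Math. Z.*, vol. 41, 1936.

[15] S. Janson, *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[16] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.
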